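# Stabilizability Suffices: Optimal Dynamic Regret for Time-Varying Nonlinear Systems without Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning to control an unknown nonlinear system along a single trajectory when its dynamics change at every step. The system may be open-loop unstable, and states and costs are unbounded. We prove that stabilization is the only obstruction to learning. Suppose some causal controller, however suboptimal, keeps the cost linear in time on a family of drifting systems. Then an optimistic model-based algorithm has regret $\tilde O(\gamma_N(\sqrt N+P_N^{1/3}N^{2/3}))$ against the best controller that knows all future dynamics. Here $\gamma_N$ is the information gain and $P_N$ is the unknown total variation. The condition is also necessary for a regret bound quadratic in the initial state. When the unbounded part of the dynamics has finitely many parameters, we construct the stabilizer and obtain a bound for every sequence of dynamics. Instability then adds one term, exponential in the largest burst of drift. Lower bounds show that the exponents are optimal, that the exponential term is unavoidable, and that the results fail under superlinear growth.

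## I. INTRODUCTION

### A. Motivation and Setting

A machine that wears while it runs cannot be returned to its initial state whenever its controller needs to relearn it. Iten et al. [1] analyze model-based reinforcement learning (MBRL) for dynamics that drift in a reproducing kernel Hilbert space (RKHS). With a window tuned to the total variation $P_N$, their bound has order $P_N^{1/4}N^{3/4}$, up to kernel factors. It requires bounded dynamics, bounded rewards and a reset after every episode. They leave the non-episodic setting with continuously evolving dynamics as an open problem.

Without resets, the usual remedies for drift become dangerous. The learner must forget and explore again, and either action can make an unstable plant diverge. A feedback law that was stabilizing earlier may no longer be so. We therefore ask: *which time-varying systems can be learned and controlled from a single trajectory, and at what rate?*

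Our contributions are the following.

- **Characterization:** Under a linear growth condition, stabilizability of a family of drifting systems is necessary and sufficient for our regret guarantee (Theorem 1). The result covers RKHS, Hölder and Lipschitz dynamics, and does not use knowledge of the variation.
- **Algorithm:** When the unbounded part of the dynamics is parametric, it suffices that each model could be stabilized if it were fixed and known. No initial stabilizing controller or excitation condition is needed (Theorem 2).
- **Insight:** A variation budget alone does not govern unstable systems. Total variation sets the statistical cost, while the largest burst sets a separate, additive cost.
- **Lower bounds:** Both costs are unavoidable, and the growth condition cannot be dropped (Theorem 3).

## II. RELATED WORK

### A. Model-Based Reinforcement Learning

Optimistic learning of kernelized dynamics was analyzed in the episodic case in [2], [3]. For a fixed system without resets, NeoRL [4] obtains $O(\gamma_N\sqrt N)$ regret. It assumes bounded dynamics and a Lyapunov drift condition for every policy in its class. Muehlebach et al. [5] allow unbounded dynamics under persistence of excitation, and Li [6] proves asymptotically optimal tracking for a class of nonlinear systems.

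Our base learner combines known tools: self-normalized bounds with rare updates [7], [8], a radius enlarged for misspecification [9], and a partition of the domain [10].

### B. Learning under Non-Stationarity

The rate $P_N^{1/3}N^{2/3}$ originates in bandits [11], with kernel versions in [12], [13]. Wei and Luo [14] attain it without knowing $P_N$ in several RL problems with bounded value functions or finite diameter. We adapt their random multi-scale schedule.

The closest result for unstable systems is by Luo, Gupta and Kolar [15]. For linear-quadratic control they obtain the faster rate $P_N^{2/5}N^{3/5}$, which is optimal there. They assume that a stabilizing gain for the current dynamics is supplied at every step. We take from them the idea of falling back to a stabilizer above a threshold.

Stability without regret guarantees has been studied for slowly varying linear systems [16], [17], and through consistent model selection for nonlinear ones [18]. Our supervisor is of this kind, and its mistake bound is an eluder argument [19]. Our impossibility results follow the tradition of [20]. We know of no earlier optimal dynamic regret bound for unstable nonlinear systems without resets.

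## III. PROBLEM FORMULATION

### A. Control Objective

States lie in $\mathbb R^{d_x}$, and inputs lie in a closed set $\mathcal U\subseteq\mathbb R^{d_u}$ containing $0$. Write $z=(x,u)\in\mathcal Z$, $d=d_x+d_u$ and $\langle z\rangle=1+|z|$. A *controller* is a measurable, possibly randomized rule that chooses $u_t$ from the history and $x_t$. It aims to minimize $\mathbb E\sum_{t=1}^Nc(z_t)$, where $N\ge2$ and the cost $c\ge0$ are known.

### B. Time-Varying Dynamics

The system is never reset and evolves as
$$x_{t+1}=f_t(z_t)+w_t,\qquad w_t\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2I),\quad \sigma>0.$$
The unknown sequence $(f_t)$ is fixed in advance and takes values in a known class $\mathcal F$.

**Assumption 1 (Growth).** The cost and all $f\in\mathcal F$ are continuous. For some $\kappa\ge1$ and all $f,z,z'$,
$$|f(z)-f(z')|+\big|\sqrt{c(z)}-\sqrt{c(z')}\big|\le\kappa(1+|z-z'|),\tag{1}$$
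$$|u|^2+|f(z)|^2\le\kappa(1+c(z)).\tag{2}$$

This allows Lipschitz dynamics plus any bounded continuous term, with a positive definite quadratic cost. It also allows bounded dynamics with bounded cost and compact $\mathcal U$.

A *family* is a set $\mathfrak S\subseteq\mathcal F^{\mathbb N}$ closed under the shift $(f_1,f_2,\dots)\mapsto(f_2,f_3,\dots)$. It is *stabilizable* with constant $K'$ if a single controller satisfies
$$\mathbb E\sum_{t=1}^nc(z_t)\le K'(n+|x_1|^2)\tag{3}$$
for all $n$, all $x_1$ and all sequences in $\mathfrak S$.

**Assumption 2 (Frozen models).** For each $f\in\mathcal F$, the family $\{(f,f,\dots)\}$ is stabilizable, with a common constant $K$.

The controller in Assumption 2 may depend on $f$. The assumption is automatic if a stabilizable family contains all constant sequences.

Below, $C$ denotes constants that depend on the parameters in the assumptions in force and, in Theorem 1, on $K'$. They never depend on $N$, $x_1$ or the sequence. The notation $\tilde O$ also hides powers of $\log N$. All proofs are in the Appendix.

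**Lemma 1 (Frozen values).** *Each $f\in\mathcal F$ has a number $J_f\in[0,K]$, a function $0\le h_f(x)\le C(1+|x|^2)$, and a measurable policy $\pi_f$ attaining the minimum in*
$$J_f+h_f(x)=\min_u\{c(x,u)+\mathbb Eh_f(f(x,u)+w)\}.\tag{4}$$
*For every $\epsilon\in(0,1)$ and all $x,y$,*
$$h_f(y)\le(1+\epsilon)h_f(x)+C_\epsilon(1+|x-y|^2).\tag{5}$$
*There are constants $\lambda>0$, $\rho<1$ and $C_1$ such that $V_f(x)=1+h_f(x)+\lambda|x|^2$ satisfies, for $z=(x,\pi_f(x))$ and all $y$,*
$$V_f(y)\le\rho V_f(x)+C_1(1+|y-f(z)|^2),\qquad\langle z\rangle^2+c(z)\le C_1V_f(x).\tag{6}$$

We write $J_t=J_{f_t}$.

### C. Performance Metric

Let $\mathrm{OPT}_N$ be the infimum of the expected cost from $x_1$ over controllers that know the whole sequence $(f_t)$. The dynamic regret is
$$R_N=\mathbb E\sum_{t=1}^Nc(z_t)-\mathrm{OPT}_N.$$

### D. Non-Stationarity Model

Define
$$\|g\|_*=\sup_z\frac{|g(z)|}{\langle z\rangle},\qquad P_N=\sum_{t<N}\|f_{t+1}-f_t\|_*.$$
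If $k(z,z)\le C\langle z\rangle^2$, then $P_N$ is at most a constant times the RKHS variation used in [1].

The *diameter* of a time interval $I$ is $\max_{s,t\in I}\|f_s-f_t\|_*$. For the exponent $a\in(0,1/2]$ of Assumption 3 below, call $I$ *calm* if its diameter is at most $|I|^{-a}$. Let $S_N$ be the least number of calm intervals that partition $\{1,\dots,N\}$. It is at most the number of constant pieces of the sequence, and
$$S_N\le1+P_N^{1/(1+a)}(2N)^{a/(1+a)}.\tag{7}$$
To see this, partition greedily into $S$ calm intervals. Each interval $I$ but the last, extended by one step, has variation above $(2|I|)^{-a}$. Jensen's inequality gives $P_N\ge(S-1)^{1+a}(2N)^{-a}$.

## IV. GAUSSIAN PROCESS DYNAMICS MODELS

### A. Model Complexity

We only learn on $\mathcal Z_D=\{z\in\mathcal Z:|z|\le D\}$, for a radius $D=O(\sqrt{\log N})$ fixed in Section V.

**Assumption 3 (Complexity).** There are $a\in(0,1/2]$ and $\Gamma=\Gamma_N\ge1$ with the following property. For each $m\le N$, the set $\mathcal Z_D$ has a Borel partition into $M=\tilde O(m^{1-2a})$ cells, each carrying a continuous kernel, such that:

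1. On each cell, every coordinate of every $f\in\mathcal F$ is uniformly within $m^{-a}$ of a function of RKHS norm at most one.
2. The Gram matrix $\mathbf K$ of any $N$ points of a cell satisfies $\log\det(I+\mathbf K)\le\Gamma$.

There are three main examples.

- For a bounded subset of an RKHS, one cell gives $a=1/2$ and $\Gamma=O(1+\gamma_N)$. Here $\gamma_N$ is the maximum information gain on $\mathcal Z_D$ [21]. It is polylogarithmic for linear and squared exponential kernels and their sums.
- For a bounded subset of the Hölder class $C^\nu$ or the Matérn-$\nu$ RKHS, use polynomial features on cubes of side proportional to $m^{-a/\nu}$. This gives $a=\nu/(2\nu+d)$ and $\Gamma=O(\log N)$. A finite-dimensional part of linear growth can be added to the features.
- Every uniformly Lipschitz class satisfying Assumption 1 has $a=1/(d+2)$ and $\Gamma=O(\log N)$.

### B. Calibration Under Drift

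A *learner of length $m$* uses the partition for $m$ and receives at most $m$ transitions. In a cell with feature map $\phi$ and $n$ samples, it forms
$$G=I+\sum_i\phi(z_i)\phi(z_i)^\top,\qquad\hat f_j(z)=\phi(z)^\top G^{-1}\sum_i\phi(z_i)x_{i+1,j},\qquad\varsigma(z)=\|\phi(z)\|_{G^{-1}},$$
$$\beta=1+\sigma\sqrt{\Gamma+2\log(d_xMN^6)}+(2+D)m^{-a}\sqrt n.$$
A model $g$ is *plausible* if $|g_j-\hat f_j|\le\beta\varsigma+2m^{-a}$ on every cell, for all $j$.

Fix a countable $\mathcal F_0\subseteq\mathcal F$ that is dense for $\sup_{\mathcal Z_D}|f-g|+|J_f-J_g|$. The learner selects a plausible $g\in\mathcal F_0$ whose $J_g$ is within $1/N$ of the infimum over such models. If none is plausible, it selects any model. It selects again only when some cell's $\det G$ has more than doubled since the last selection.

Write $g_t$ for the model held at time $t$, and set $e_t=\min\{1,|f_t(z_t)-g_t(z_t)|\}$.

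**Lemma 2 (Calibration).** *Start a learner of length $m$ at time $s$, and give it predictably selected transitions with $z_t\in\mathcal Z_D$. It changes model $\tilde O(\Gamma m^{1-2a})$ times. With probability at least $1-N^{-6}$, for as long as $\|f_t-f_s\|_*\le m^{-a}$,*
$$J_{g_t}\le J_s+2/N,\qquad\sum_te_t=\tilde O(\Gamma m^{1-a}),$$
*where the sum runs over the transitions it receives.*

## V. OPTIMISTIC MODEL-BASED RL WITHOUT RESETS

### A. Performance Difference Bound

Model errors act on an unbounded value function. The next lemma shows that we can clip it at a logarithmic level and keep the Bellman inequality at *every* state. Put
$$\bar h_f=\min\{h_f,H\},\qquad\bar W_f(y)=\mathbb E\bar h_f(y+w).$$

**Lemma 3 (Performance difference).** *Let $H\ge C\log N$ with $C$ large enough. For all $f\in\mathcal F$ and all $z,y,y'$,*
$$c(z)+\bar W_f(f(z))\ge J_f+\bar h_f(x)-1/N,\tag{8}$$
$$|\bar W_f(y)-\bar W_f(y')|\le CH\min\{1,|y-y'|\}.\tag{9}$$
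*If $V_f(x)\le H$ and $u=\pi_f(x)$, then*
$$c(z)+\bar W_f(f(z))\le J_f+\bar h_f(x).\tag{10}$$
*Moreover,*
$$|J_f-J_g|\le CH\|f-g\|_*+1/N,\qquad\mathrm{OPT}_N\ge\sum_{t=1}^NJ_t-CHS_N^aN^{1-a}.\tag{11}$$

### B. Recovery

Choose $\omega=O(\log N)$ so that $\max_{t\le N}|w_t|^2\le\omega$ with probability at least $1-N^{-6}$. A *recovery routine* is a controller that runs until it stops at a state with $|x|^2\le r$, for a fixed $r=O(\log N)$. We construct two such routines below.

By (6), we can choose $H=O(\log N)$, at least $\omega$ and large enough for Lemma 3, so that:

> **(G)** If $|x_s|^2\le r$, and $\pi_g$ is applied at steps $s,\dots,t-1$ with $|x_{i+1}-g(z_i)|\le1+\sqrt\omega$, then $V_g(x_t)\le H$.

This includes $t=s$. Set $D=\sqrt{C_1H}$ and $\bar\ell=C_\ell H$, with $C_\ell\ge C_1$ a large constant. The threshold $\Lambda=\tilde O(\Gamma)$ is given by Lemma 4.

### C. Algorithm

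**Algorithm 1 (Non-episodic optimistic MBRL).** If $|x_1|^2>r$, first run the recovery routine. Then run successive *epochs*. Each epoch starts with $n=1$ and $\hat J=0$, and repeats the following.

1. Open a *block* of $n$ steps. Declare each dyadic subinterval of length $m$ a *probe*, independently with probability $(m/n)^a$. The block itself is always a probe. Give each probe a fresh learner of its own length.
2. At time $t$, let $g_t$ be the model held by the learner of the shortest probe containing $t$.
   - If no recovery is in progress and $V_{g_t}(x_t)\le H$, the step is *regular*. Apply $\pi_{g_t}(x_t)$, give the transition to that learner only, and set $\ell_t=c(z_t)$.
   - Otherwise, start or continue a recovery, and set $\ell_t=\bar\ell$.
3. After step $t$, end the epoch with an *alarm* if some probe $I\ni t$ satisfies
$$\Big|\sum_{i\in I,\ i\le t}(\ell_i-\hat J)\Big|>4\Lambda|I|^{1-a}.$$
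4. If the block ends without an alarm, set $\hat J$ to its average of $\ell_t$ and double $n$.

The schedule keeps running during recoveries, and a recovery continues across epochs. Regular steps have $z_t\in\mathcal Z_D$, and $0\le\ell_t\le\bar\ell$ always.

Charging recoveries to $\ell_t$ lets one test detect both poor performance and repeated loss of stability. The first step after a recovery is regular, by (G).

For the next two statements, assume $|x_1|^2\le r$. Assume also that, with probability at least $1-N^{-2}$, no recovery runs for more than $C\log N$ steps.

**Lemma 4 (Probes).** *There are $\Lambda=\tilde O(\Gamma)$ and an event of probability at least $1-CN^{-2}$ on which the following holds. For every probe $I$ and every executed initial segment $I'$ of $I$ with diameter at most $|I|^{-a}$,*
$$\Big|\sum_{t\in I'}(\ell_t-J_t)\Big|\le\Lambda|I|^{1-a}.$$

We enlarge $\Lambda$ so that $\Lambda\ge\bar\ell$, and so that $\|f-g\|_*\le m^{-a}$ with $m\le N$ implies $|J_f-J_g|\le\Lambda m^{-a}$.

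**Lemma 5 (Charged regret).** *For every $N'\le N$,*
$$\mathbb E\sum_{t=1}^{N'}(\ell_t-J_t)\le\tilde O(\Gamma S_{N'}^aN^{1-a}).$$

## VI. THEORETICAL ANALYSIS

### A. Main Regret Bound

**Theorem 1 (Stabilizability suffices).** *Let Assumptions 1–3 hold, and let $\mathfrak S$ be a family.*

*(a) If $\mathfrak S$ is stabilizable, there is a recovery routine with which Algorithm 1 satisfies, for every sequence in $\mathfrak S$ and every $x_1$,*
$$R_N\le C|x_1|^2+\tilde O(\Gamma S_N^aN^{1-a})\le C|x_1|^2+\tilde O\Big(\Gamma N^{1-a}+\Gamma P_N^{\frac a{1+a}}N^{\frac1{1+a}}\Big).$$
*The algorithm uses neither $S_N$ nor $P_N$.*

*(b) Conversely, let $F$ be any finite function. Suppose that for every $N$, on $\mathfrak S$, we have $\mathrm{OPT}_N\le C|x_1|^2+F(N)$ and some controller has $R_N\le C|x_1|^2+F(N)$. Then $\mathfrak S$ is stabilizable.*

Part (b) is elementary. Together with (a), it shows that any regret guarantee of this form, however fast it grows with $N$, implies the rate in (a).

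### B. A Bound for Every Sequence

**Assumption 4 (Parametric growth).** There are $B\ge1$ and a known continuous $\psi:\mathcal Z\to\mathbb R^p$ with $|\psi(z)|\le\langle z\rangle$. Every $f\in\mathcal F$ has a matrix $\Theta_f$ with $\|\Theta_f\|\le B$ and $\sup_z|f(z)-\Theta_f\psi(z)|\le B$.

Write $\Theta_t=\Theta_{f_t}$ and $P_N^\Theta=\sum_{t<N}\|\Theta_{t+1}-\Theta_t\|$. For $\mu>0$, define the *largest burst*
$$b=\max_{1\le s\le t\le N}\Big(\sum_{i=s}^{t-1}\|\Theta_{i+1}-\Theta_i\|-\mu(t-s)\Big).$$

**Theorem 2 (No stabilizer given).** *Under Assumptions 1–4, there are a constant $\mu\in(0,1]$ and an explicit recovery routine with which Algorithm 1 satisfies, for every sequence in $\mathcal F$ and every $x_1$,*
$$R_N\le\tilde O(\Gamma S_N^aN^{1-a})+Ce^{Cb}\big(1+|x_1|^2+P_N^\Theta\log N\big).$$
*The algorithm uses none of $S_N$, $P_N^\Theta$ and $b$, and the first term does not depend on $b$.*

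### C. Lower Bounds

**Theorem 3.** *Let $x_1=0$ and $N\ge3$. In (a) and (b), let $0\le P\le N$ and $c(x,u)=1-\tanh x^{(1)}$. In (c) and (d), the system is scalar, $\mathcal U=\mathbb R$ and $c=x^2+u^2$. For every controller, each part has a sequence with the stated properties.*

*(a) Let $\mathcal U$ be compact. Let $g$ be bounded and continuous, with $g(x,\cdot)$ nonconstant for some $x$. Consider $f_t=(\theta_tg,0,\dots,0)$ with $|\theta_t|\le1$. Some sequence has $\sum_{t<N}|\theta_{t+1}-\theta_t|\le P$ and*
$$R_N=\Omega(\sqrt N+P^{1/3}N^{2/3}).$$

*(b) Let $\mathcal U=[0,1]^{d_u}$, let $\mathcal F$ be the unit ball of $C^\nu$, and put $a=\nu/(2\nu+d)$. Some sequence has $P_N\le P$ and*
$$R_N=\Omega\big(N^{1-a}+P^{a/(1+a)}N^{1/(1+a)}\big).$$

*(c) Consider $f_t=2x+\theta_tu$ with $\theta_t\in\{-1,1\}$, and any $\mu\in(0,1]$. Let $j,l$ be positive integers with $j\lceil2l/\mu\rceil+2\le N$. Some sequence has $P_N^\Theta\le2jl$, $b\le4l$ and*
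$$R_N\ge j4^{l-1}\sigma^2.$$

*(d) Consider $f_t=\theta_t|x|^q+u$ with $q>1$ and $|\theta_t|\le1$. Fix any $P>0$. For all large $N$, some sequence has $\sum_{t<N}|\theta_{t+1}-\theta_t|\le P$ and $R_N\ge\exp(q^N)$.*

### D. Interpretation

With bounded dynamics, bounded continuous cost and compact inputs, every controller satisfies (3). Theorem 1 then answers the non-episodic question of [1] with regret
$$\tilde O\big(\gamma_N(\sqrt N+P_N^{1/3}N^{2/3})\big).$$
By Theorem 3(a), this is optimal up to logarithms when $\gamma_N$ is polylogarithmic and the RKHS contains a function that depends on the input. This remains true if variation is measured in RKHS norm. Theorem 3(b) gives optimality for every Hölder class.

For an unstable example, take a quadratic cost and $f_t=A_tx+B_tu+g_t(x,u)$. Let $(A_t,B_t)$ range over a compact set of stabilizable pairs, and let $g_t$ range over a ball of the squared exponential RKHS. No common stabilizing feedback need exist. Theorem 2 still applies with $a=1/2$ and polylogarithmic $\Gamma$.

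If only the total variation is restricted, then $b$ can be comparable to $P_N^\Theta$. By Theorem 3(c), a budget that is a large multiple of $\log N$ can already force superlinear regret. The same budget spread over time is nearly harmless.

## VII. CONCLUSIONS AND FUTURE WORKS

### A. Conclusions

For drifting nonlinear systems of linear growth, the ability to stabilize can replace resets, at no loss in the regret exponents. When the unbounded part is parametric, slow average drift provides that ability.

### B. Future Works

The results are statistical: they assume exact planning and optimization over $\mathcal F$. The constants are not optimized and can be exponential in the dimension and in $1/\sigma^2$. Some exponential dependence on dimension is unavoidable even for linear systems [22].

We do not claim optimality for Matérn RKHS balls, and we do not recover the faster linear-quadratic rate of [15]. Non-Gaussian noise and drift that reacts to the inputs are not covered.

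## REFERENCES

[1] K. Iten, B. Lee, C. Li, L. Treven, A. Krause, B. Sukhija, "Model-based reinforcement learning for control under time-varying dynamics," arXiv:2604.02260, 2026.

[2] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun, "Information theoretic regret bounds for online nonlinear control," NeurIPS, 2020.

[3] S. Curi, F. Berkenkamp, A. Krause, "Efficient model-based reinforcement learning through optimistic policy search and planning," NeurIPS, 2020.

[4] B. Sukhija, L. Treven, F. Dörfler, S. Coros, A. Krause, "NeoRL: Efficient exploration for nonepisodic RL," NeurIPS, 2024.

[5] M. Muehlebach, Z. He, M. I. Jordan, "The sample complexity of online reinforcement learning: A multi-model perspective," arXiv:2501.15910.

[6] H. Li, "Adaptive control for general nonlinear stochastic systems," arXiv:2610.35182, 2026.

[7] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, "Improved algorithms for linear stochastic bandits," NeurIPS, 2011.

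[8] Y. Abbasi-Yadkori, *Online Learning for Linearly Parametrized Control Problems*, PhD thesis, University of Alberta, 2012.

[9] A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill, "Learning near optimal policies with low inherent Bellman error," ICML, 2020.

[10] D. Janz, D. Burt, J. González, "Bandit optimisation of functions in the Matérn kernel RKHS," AISTATS, 2020.

[11] O. Besbes, Y. Gur, A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," NeurIPS, 2014.

[12] X. Cai, J. Scarlett, "Lower bounds for time-varying kernelized bandits," AISTATS, 2025.

[13] S. Iwazaki, S. Takeno, "Near-optimal algorithm for non-stationary kernelized bandits," arXiv:2410.16052.

[14] C.-Y. Wei, H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," COLT, 2021.

[15] Y. Luo, V. Gupta, M. Kolar, "Dynamic regret minimization for control of non-stationary linear dynamical systems," arXiv:2111.03772.

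[16] R. Middleton, G. Goodwin, "Adaptive control of time-varying linear systems," IEEE Trans. Autom. Control, 1988.

[17] J. Yu, V. Gupta, A. Wierman, "Online adversarial stabilization of unknown linear time-varying systems," CDC, 2023.

[18] D. Ho, H. Le, J. Doyle, Y. Yue, "Online robust control of nonlinear systems with large uncertainty," AISTATS, 2021.

[19] D. Russo, B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," NeurIPS, 2013.

[20] L.-L. Xie, L. Guo, "How much uncertainty can be dealt with by feedback?" IEEE Trans. Autom. Control, 2000.

[21] N. Srinivas, A. Krause, S. Kakade, M. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," IEEE Trans. Inf. Theory, 2012.

[22] X. Chen, E. Hazan, "Black-box control for linear dynamical systems," COLT, 2021.

[23] O. Hernández-Lerma, J. B. Lasserre, *Discrete-Time Markov Control Processes*, Springer, 1996.

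[24] G. Grimm, M. Messina, S. Tuna, A. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," IEEE Trans. Autom. Control, 2005.

## APPENDIX: PROOFS

### A. From a Cost Bound to a Recovery Routine

**Lemma 6.** *Suppose that for every $n$, some controller has expected $n$-step cost at most $K'|x_1|^2+F(n)$ on the family $\mathfrak S$. Then $\mathfrak S$ is stabilizable. There are also a constant $r_0$ and a routine that, from any state with $|x|^2>r_0$:*

- *stops in $\{|x|^2\le r_0\}$;*
- *has expected cost at most $C|x|^2$;*
- *lasts more than $Cj$ steps with probability at most $2^{-j}|x|^2/r_0$.*

*Proof.* Assume $K'\ge1$ and put $n=\lceil4\kappa K'\rceil$. A *round* draws $\tau$ uniformly from $\{1,\dots,n\}$ and runs the $n$-step controller for $\tau$ steps. From $x$, its expected cost is at most $K'|x|^2+F(n)$.

By (2), $\mathbb E|x_{t+1}|^2\le\kappa(1+\mathbb Ec(z_t))+d_x\sigma^2$. Averaging over $\tau$, the final state $X$ of the round satisfies
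$$\mathbb E|X|^2\le|x|^2/4+r_0/4$$
for a constant $r_0\ge1$. By shift invariance, these bounds hold for a round started at any stopping time.

Repeat rounds forever, and let $X_j$ be the state after $j$ rounds. Then $\mathbb E|X_j|^2\le4^{-j}|x|^2+r_0/3$. The first $n'$ steps lie within the first $n'$ rounds, so (3) holds with some constant.

For the routine, stop at the first $j$ with $|X_j|^2\le r_0$. Until then, each round halves the second moment, so
$$\mathbb E\big[|X_j|^2;\ \text{not stopped after }j\text{ rounds}\big]\le2^{-j}|x|^2.$$
Summing over $j$ bounds the cost, and Markov's inequality bounds the duration. ∎

### B. Proof of Lemma 1

We drop the subscript $f$.

**Discounted values.** Let $v_\alpha$ be the optimal cost with discount $\alpha\in[1/2,1)$. Summation by parts in (3) gives $v_\alpha(x)\le K|x|^2+K/(1-\alpha)$.

We use [23, Thm. 4.2.3]. Suppose the cost is nonnegative, lower semicontinuous and has compact sublevel sets in $u$, the transition kernel is strongly continuous, and some policy has finite cost. Then $v_\alpha$ solves the discounted Bellman equation, and a measurable minimizer is optimal. These conditions hold by Assumption 1 and the Gaussian noise.

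Put $J_\alpha=(1-\alpha)\inf v_\alpha\le K$, $h_\alpha=v_\alpha-\inf v_\alpha$ and $W_\alpha(y)=\mathbb Eh_\alpha(y+w)$. Then
$$J_\alpha+h_\alpha(x)=\min_u\{c(x,u)+\alpha W_\alpha(f(x,u))\}.$$

**A uniform quadratic bound.** Choose $x^\circ$ with $h_\alpha(x^\circ)\le1$, let $u^\circ$ be its minimizer, and put $y^\circ=f(x^\circ,u^\circ)$. Then $c(x^\circ,u^\circ)\le K+1$, so $|y^\circ|\le C$ by (2). Also $W_\alpha(y^\circ)\le2(K+1)$.

Thus $\mathcal G=\{h_\alpha\le4(K+1)\}$ has probability at least $1/2$ under $\mathcal N(y^\circ,\sigma^2I)$. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$\mathbb P(y+w\in\mathcal G)\ge\tfrac14e^{-|y-y^\circ|^2/\sigma^2}.$$
Hence, from any state with $|x|^2\le r_0$, the input $0$ hits $\mathcal G$ with probability bounded below by a positive constant.

Alternate this trial with the routine of Lemma 6 for $\{(f,f,\dots)\}$. A trial and the recovery after it have conditional expected cost at most $C$. So $\mathcal G$ is reached at expected cost at most $C(1+|x|^2)$. Continuing optimally from there shows $h_\alpha(x)\le C(1+|x|^2)$.

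**The limit.** As Gaussian convolutions of these functions, the $W_\alpha$ are locally bounded and locally Lipschitz, uniformly in $\alpha$. Along a sequence $\alpha\to1$, we therefore have $J_\alpha\to J$ and $W_\alpha\to W$ locally uniformly.

For fixed $x$, the minimizers lie in one compact set, by (2). Hence $h_\alpha(x)$ converges to
$$h(x)=\min_u\{c(x,u)+W(f(x,u))\}-J.$$
Dominated convergence gives $W(y)=\mathbb Eh(y+w)$, proving (4). The minimized function is continuous with compact sublevel sets in $u$, so it has a measurable minimizer $\pi$.

**Proof of (5).** We select a time of small stage cost, as in stability proofs for predictive control [24]. Run $\pi$ from $x_1=x$. Apply the same inputs and noise from $y_1=y$, and call the resulting states $y_t$.

By (4), $\mathbb E\sum_{t\le k}c(z_t)\le h(x)+kK$ for every $k$. Fix $k$ and choose a deterministic $n\le k$ with $\mathbb Ec(z_n)\le h(x)/k+K$.

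By (1), $|y_t-x_t|\le C_k(1+|x-y|)$ for $t\le k$. Consequently,
$$c(y_t,u_t)\le(1+\epsilon/2)c(z_t)+C_{k,\epsilon}(1+|x-y|^2).$$
Apply (4) along $(y_t)$. Using (2) and the quadratic bound on $h$,
$$\begin{aligned}
h(y)&\le\mathbb E\sum_{t\le n}c(y_t,u_t)+C\big(1+\mathbb Ec(y_n,u_n)\big)\\
&\le(1+\epsilon/2+2C/k)h(x)+C'_{k,\epsilon}(1+|x-y|^2).
\end{aligned}$$
Take $k\ge4C/\epsilon$.

**Proof of (6).** Let $z=(x,\pi(x))$ and $y_0=f(z)$. We have $W(y_0)+c(z)=h(x)+J$, while (2) gives $W(y_0)\le C(1+c(z))$. Therefore
$$W(y_0)\le\rho_0h(x)+K+1,\qquad\rho_0=C/(1+C)<1.$$
Apply (5) to $y$ and $y_0+w$, and take expectations. For small $\epsilon$ this gives
$$h(y)\le\rho_1h(x)+C(1+|y-y_0|^2),\qquad\rho_1<1.$$

Also $c(z)\le h(x)+K$, so $|u|^2+|y_0|^2\le C(1+h(x))$. Add $\lambda|y|^2\le2\lambda|y_0|^2+2\lambda|y-y_0|^2$ with $\lambda$ small. Both inequalities in (6) follow. ∎

### C. Proof of Lemma 2

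Each cell's log-determinant is at most $\Gamma$. There are therefore at most $M\Gamma/\log2$ new selections.

Fix a cell and a coordinate $j$. Let $\theta^\top\phi$, with $\|\theta\|\le1$, approximate $f_{s,j}$ there. Put $\varepsilon=(2+D)m^{-a}$. While the drift condition holds,
$$x_{t+1,j}=\theta^\top\phi(z_t)+\zeta_t+w_{t,j},\qquad|\zeta_t|\le\varepsilon.$$

The self-normalized inequality [8] applies to predictable features in a separable Hilbert space. It states that, with probability at least $1-\delta$, at all times,
$$\Big\|\sum\phi(z_t)w_{t,j}\Big\|_{G^{-1}}^2\le\sigma^2\big(\log\det G+2\log(1/\delta)\big).$$
Also $\|\sum\phi(z_t)\zeta_t\|_{G^{-1}}\le\varepsilon\sqrt n$. A union bound with $\delta=(d_xMN^6)^{-1}$ yields $|f_{s,j}-\hat f_j|\le\beta\varsigma+m^{-a}$ on all cells. A sufficiently close approximation of $f_s$ in $\mathcal F_0$ is then plausible, which gives $J_{g_t}\le J_s+2/N$.

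At each step, $\det G$ is at most twice its value at the last selection. So $\varsigma^2$ at that selection is at most twice its current value $\varsigma_t^2$. Since $\beta\ge1$ is nondecreasing,
$$e_t\le C\big(\beta\min\{1,\varsigma_t(z_t)\}+\varepsilon\big).$$
In each cell, $\sum\min\{1,\varsigma_t^2(z_t)\}\le2\log\det G\le2\Gamma$. The sample counts of the cells sum to at most $m$. Hence
$$\sum e_t^2=\tilde O(M\Gamma^2+\Gamma\varepsilon^2m)=\tilde O(\Gamma^2m^{1-2a}).$$
Cauchy–Schwarz completes the proof. ∎

### D. Proof of Lemma 3

Inequality (9) is the total variation bound for shifted Gaussians. Inequality (10) follows from (4), because $\bar h_f\le h_f$ with equality at $x$.

For (8), put $y=f(z)$. By (2), $h_f(y)\le C_0(1+c(z))$ for some $C_0\ge1$. Apply (5) with $\epsilon=1/(8C_0)$, and distinguish two cases.

If $h_f(y)\le(1-2\epsilon)H$, then $h_f(y+w)\le(1-\epsilon)H+C(1+|w|^2)$. By Gaussian tails, $\mathbb E(h_f(y+w)-H)_+\le1/N$. Then (8) follows from (4).

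Otherwise, $\bar W_f(y)\ge(1-3\epsilon)H-C$ and $c(z)\ge6\epsilon H-1$. Their sum exceeds $H+K$ for large $H$, which again gives (8).

Next, suppose $\|f_t-f\|_*\le\Delta$ on an interval $I$. We claim that every controller satisfies
$$\mathbb E\sum_{t\in I}c(z_t)\ge|I|(J_f-1/N-CH\Delta)-2H.\tag{12}$$
We may assume that the left side is at most $K|I|$. For $t>\min I$, (2) gives
$$\mathbb E\langle z_t\rangle\le C\big(1+\mathbb Ec(z_t)+\mathbb Ec(z_{t-1})\big).$$
These expectations therefore sum to at most $C|I|$. By (8) and (9),
$$\mathbb Ec(z_t)\ge J_f-1/N+\mathbb E\bar h_f(x_t)-\mathbb E\bar h_f(x_{t+1})-CH\Delta\,\mathbb E\langle z_t\rangle.$$
Summing over $t>\min I$ and using $J_f\le H$ proves (12).

Apply (12) to the constant system $g$ under $\pi_g$, whose cost is at most $|I|J_g+h_g(x_1)$. Letting $|I|\to\infty$ and exchanging $f$ and $g$ gives the first part of (11).

For the second part, apply (12) on each member $A$ of a minimal calm partition, with $f=f_{\min A}$ and $\Delta=|A|^{-a}$. Use the first part of (11) and $\sum_A|A|^{1-a}\le S_N^aN^{1-a}$. ∎

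### E. Proof of Lemma 4

On regular steps, define
$$\xi_t=\bar h_{g_t}(x_{t+1})-\bar W_{g_t}(f_t(z_t)),\qquad\xi_t^s=\bar h_{f_s}(x_{t+1})-\bar W_{f_s}(f_t(z_t)).$$
Set both to zero on recovery steps. For fixed $s$, they are martingale differences bounded by $H$.

The following hold together with probability at least $1-CN^{-2}$.

- Every $|w_t|^2\le\omega$, and every recovery runs for at most $C\log N$ steps.
- Lemma 2 holds for every probe. Here we take a union bound over starting times and lengths.
- On every interval of $j$ steps starting at $s$, the sums of $\xi_t$ and $\xi_t^s$ have absolute value at most $CH\sqrt{j\log N}$. This is Azuma's inequality.
- In a block of length $n$, each dyadic interval of length $m$ contains at most $2(m/m')(m'/n)^a+C\log N$ probes of length $m'\le m$. This is Bernstein's inequality, conditional on the start of the block.

Fix $I$ and $I'$, with $m=|I|$ and $s=\min I$. The last item gives
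$$\sum_{\text{probes }I''\subseteq I}|I''|^{1-a}=\tilde O(m^{1-a}).$$
Only the learners of these probes act during $I'$. Each meets the drift condition of Lemma 2 on its intersection with $I'$.

It follows that $\sum e_t$ over the regular steps of $I'$ is $\tilde O(\Gamma m^{1-a})$. The same bound holds for the number of changes of $g_t$, including those at probe endpoints. Also, (11) gives $J_{g_t}\le J_t+CHm^{-a}$ on these steps.

By (G), between two consecutive recoveries either $g_t$ changes or some regular step has $e_t=1$. So $\tilde O(\Gamma m^{1-a})$ recoveries meet $I'$. Their total contribution to $\sum|\ell_t-J_t|$ is also $\tilde O(\Gamma m^{1-a})$.

On regular steps, (8)–(11) give
$$\ell_t-J_t\le\bar h_{g_t}(x_t)-\bar h_{g_t}(x_{t+1})+\xi_t+CH(e_t+m^{-a}),$$
$$\ell_t-J_t\ge\bar h_{f_s}(x_t)-\bar h_{f_s}(x_{t+1})+\xi_t^s-CH(1+D)m^{-a}.$$
The sums telescope, with a loss of at most $H$ for each run of regular steps using one model. Since $\sqrt m\le m^{1-a}$, the result follows. None of these bounds depends on the alarm threshold, so they can be used to define $\Lambda$. ∎

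### F. Proof of Lemma 5

Fix a partition of $\{1,\dots,N'\}$ into $S=S_{N'}$ calm intervals, and work on the event of Lemma 4.

**Number of epochs.** Suppose an epoch, up to the current time, lies in one member of the partition. Let its current block have length $n$. No alarm is possible if $n=1$, since $\Lambda\ge\bar\ell$.

If $n\ge2$, the epoch has lasted at least $n$ steps, so its diameter is at most $n^{-a}$. Lemma 4 for the previous block gives $|\hat J-J_t|\le3\Lambda n^{-a}$ throughout the epoch. Applying Lemma 4 to each current probe shows that no alarm occurs.

Every epoch that ends in an alarm therefore crosses a boundary of the partition. There are at most $S$ epochs and $S(1+\log_2N)$ blocks. Block lengths double and never exceed the duration of their epoch. Hölder's inequality gives
$$\sum_{\text{blocks}}n^{1-a}\le CS^aN^{1-a}.\tag{13}$$

**Cost above the reference.** Each block is a probe, and its test passed at every step before the last. Its executed steps thus satisfy
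$$\sum(\ell_t-\hat J)\le5\Lambda n^{1-a}.\tag{14}$$

**Undetected improvements.** It remains to bound $\sum(\hat J-J_t)$. Condition on the history just before a block's probes are drawn. Intersect the scheduled block with the partition, and call the nonempty intersections *pieces*.

For a piece $A$, put $\Delta=\min_{t\in A}(\hat J-J_t)\le\Lambda$. On $A$,
$$\hat J-J_t\le\Delta+\Lambda|A|^{-a}.$$
If $\Delta>0$, let $m$ be the least power of two with $\Delta>5\Lambda m^{-a}$. Then $\Delta\le10\Lambda m^{-a}$. *Mark* the block's dyadic subintervals of length $m$ that lie in $A$. If $\Delta\le0$, mark nothing.

When $\Delta>0$, at most $\min\{2m,|A|\}$ steps of $A$ are unmarked. In both cases, the executed part of $A$ contributes at most
$$21\Lambda|A|^{1-a}+10\Lambda\sum_{\substack{I\subseteq A\text{ marked}\\\text{and entered}}}|I|^{1-a}.\tag{15}$$

List all marked intervals of the block in time order as $I_1,I_2,\dots$. They are disjoint and determined by the conditioning. They are probes independently, with probabilities $p_i=(|I_i|/n)^a$.

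If $I_i$ is a probe and is completed, Lemma 4 gives $\sum_{t\in I_i}(\hat J-\ell_t)>4\Lambda|I_i|^{1-a}$, which raises an alarm. So $I_i$ is entered only if no earlier marked interval is a probe. Since $a\le1/2$, we have $|I_i|^{1-a}\le p_in^{1-a}$. Therefore
$$\sum_{I_i\text{ entered}}|I_i|^{1-a}\le n^{1-a}Y,\qquad Y=\sum_ip_i\mathbf 1\{\text{no earlier marked interval is a probe}\}.$$
Independence gives $\mathbb P(Y>y+1)\le e^{-y}$. With probability at least $1-N^{-2}$, all blocks have $Y\le1+3\log N$.

Across blocks, the fully executed pieces are disjoint and number at most $CS\log N$. Hölder's inequality bounds their sum of $|A|^{1-a}$ by $\tilde O(S^aN^{1-a})$. Each block has at most one partly executed piece, of length at most $n$.

Combining (13)–(15) gives $\sum(\ell_t-J_t)\le\tilde O(\Lambda S^aN^{1-a})$. The exceptional event contributes at most $C\bar\ell/N$ in expectation. ∎

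### G. Proof of Theorem 1

Part (b) is the first assertion of Lemma 6.

For (a), use the routine of Lemma 6, with $r=r_0\log_2N$. The initial recovery costs at most $C|x_1|^2$ in expectation. Condition on its end and apply Lemma 5 to the remaining sequence. Its calm partition is no larger, and the omitted $J_t$ are nonnegative.

Every later recovery follows a regular step. Its starting state therefore satisfies $|x_t|^2\le CH+2|w_{t-1}|^2$. Lemma 6 and a union bound over starting times verify the duration hypothesis of Lemma 5.

The conditional expected cost of such a recovery is at most
$$CH+C|w_{t-1}|^2\mathbf 1\{|w_{t-1}|^2>\omega\}.$$
For large $C_\ell$, the first term is covered by the charge $\bar\ell$ at the recovery's first step. The expectations of the second terms sum to at most $C$. Hence
$$\mathbb E\sum_{t\le N}c(z_t)\le C|x_1|^2+\sum_{t\le N}J_t+\tilde O(\Gamma S_N^aN^{1-a}).$$
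Now use (11) and (7). ∎

### H. Proof of Theorem 2

**The supervisor.** Choose $\epsilon\in(0,1]$ with $\rho'=\rho+4C_1^2\epsilon^2<1$. Let $L$ be the least positive integer with
$$2^L>(1+100L^2B^2/\epsilon^2)^p,$$
and put $\delta=\epsilon/(10\sqrt L)$.

The supervisor holds a model $g$ and a list, initially empty. It applies $\pi_g$ and observes
$$\varphi_t=\psi(z_t)/\langle z_t\rangle,\qquad y_t=x_{t+1}/\langle z_t\rangle.$$
Step $t$ is a *mistake* if $|y_t-\Theta_g\varphi_t|>\epsilon$. On a mistake, the supervisor appends $(\varphi_t,y_t)$ to the list and acts as follows.

- If the list has fewer than $L$ entries and some model $g'$ satisfies $|y_i-\Theta_{g'}\varphi_i|<3\delta$ on all of them, it switches to such a model.
- Otherwise, it empties the list.

Models are drawn from a countable subset whose matrices are dense in $\{\Theta_f\}$. The current model always fits the current list within $3\delta$.

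**Counting mistakes.** Call step $t$ *large* if $\delta\langle z_t\rangle\ge1+B+|w_t|$. Consider a window of consecutive large steps on which $\|\Theta_t-\Theta\|\le\delta$, where $\Theta$ is the matrix at its first step. On this window, $|y_t-\Theta\varphi_t|\le2\delta$.

The list is emptied within the first $L$ mistakes. After that, a model fitting the list always exists during the window. We show that the list cannot reach $L$ entries again.

At a further mistake, put $E=\Theta_g-\Theta$. Then $|E\varphi_i|\le5\delta$ for the earlier entries, while $|E\varphi_t|>\epsilon/2$. Define
$$v=E^\top E\varphi_t/|E\varphi_t|,\qquad G=(\delta/B)^2I+\sum_i\varphi_i\varphi_i^\top.$$
Since $|v|\le2B$, we have $v^\top Gv\le4\delta^2+25(L-1)\delta^2\le\epsilon^2/4$. Thus
$$\varphi_t^\top G^{-1}\varphi_t\ge(v^\top\varphi_t)^2/(v^\top Gv)\ge1,$$
so each entry at least doubles $\det G$. Reaching $L$ entries would give $2^L\le(1+LB^2/\delta^2)^p$, contradicting the choice of $L$. A window therefore has fewer than $2L$ mistakes.

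**Contraction.** Let $\mathcal V_t=V_g(x_t)$ for the model held at time $t$. It is comparable to $1+|x_t|^2$, and $c(z_t)\le C_1\mathcal V_t$.

On a large step without a mistake, $1+|x_{t+1}-g(z_t)|^2\le4\epsilon^2\langle z_t\rangle^2$. Hence (6) gives $\mathcal V_{t+1}\le\rho'\mathcal V_t$. On any large step, $|x_{t+1}|\le(B+1)\langle z_t\rangle$, so $\mathcal V_{t+1}\le C_2\mathcal V_t$ for a constant $C_2\ge1$.

A run of $n$ large steps with $\Theta$-variation $q$ splits into at most $1+q/\delta$ windows. It therefore multiplies $\mathcal V$ by at most
$$(\rho')^n(C_2/\rho')^{2L(1+q/\delta)}.$$
Put $\varrho=\sqrt{\rho'}$, and choose $\mu\in(0,1]$ with $(C_2/\rho')^{2L\mu/\delta}\le1/\varrho$. Since $q\le b+\mu n$, the multiplier is at most
$$Ce^{C\min\{b,q\}}\varrho^n.\tag{16}$$

On a step that is not large, $|x_t|^2+|x_{t+1}|^2\le C_3(1+|w_t|^2)$.

**Regret.** The recovery routine runs the supervisor until $|x|^2\le r:=C_3(1+\omega)$. Put $\bar w=\max_{t\le N}|w_t|^2$.

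Apply (16) from the start of each recovery or from its most recent step that was not large. This shows that the total cost of Algorithm 1 is always at most
$$Ce^{Cb}\big(|x_1|^2+N(H+\bar w)\big).\tag{17}$$
If $b>\log N$, taking expectations in (17) proves the theorem, since $N\log N\le e^{2b}$ and $\mathrm{OPT}_N\ge0$.

Suppose $b\le\log N$. By (17) and Cauchy–Schwarz, the event $\bar w>\omega$ contributes at most $Ce^{Cb}(1+|x_1|^2)$.

On the complementary event, every recovery step is large. The initial recovery costs at most $Ce^{Cb}|x_1|^2$. Every later one starts with $|x|^2\le CH$. By (16), it lasts at most $C\log N$ steps and costs at most $CHe^{C\min\{b,q\}}$, where $q$ is its $\Theta$-variation. In particular, Lemma 5 applies after the initial recovery.

Recoveries with $q\le1$ are covered by the charge $\bar\ell$, for a constant $C_\ell$ independent of $b$. At most $P_N^\Theta$ recoveries have $q>1$, and together they cost at most $CHe^{Cb}P_N^\Theta$. Lemma 5 and (11) finish the proof. ∎

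### I. Proof of Theorem 3

In each part we randomize the sequence and bound the average regret. Write $c_0$ for small positive constants.

In (a) and (b), only the first coordinate of $f_t$ is nonzero. If its value is $y$, the expected next cost is $1-\Psi(y)$, where
$$\Psi(y)=\mathbb E\tanh(y+w^{(1)}).$$
This function is odd and smooth, with positive derivative. Call $\Psi(y)$ the *gain*.

We redraw the dynamics independently every $m=\min\{N,\lceil(N/P)^{1/(1+a)}\rceil\}$ steps, with $m=N$ if $P=0$. The amplitude will be a small multiple of $m^{-a}$, which respects the budget $P$. It suffices to show that a controller knowing the sequence gains $\Omega(m^{-a})$ more at each step $2\le t<N$.

**(a)** Take $a=1/2$ and uniform signs $\theta=\pm\epsilon$, where $\epsilon=\epsilon_0m^{-1/2}$. The laws of the history under the two values of the current sign have KL divergence at most $Cm\epsilon^2$. By Pinsker's inequality and oddness of $\Psi$, the learner's expected gain is at most $C\epsilon_0\epsilon$.

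The informed controller maximizes $\theta g(x,\cdot)$. Given the sequence, its state is within $C\epsilon$ of $\mathcal N(0,\sigma^2I)$ in total variation. Averaging over the sign, its gain is at least
$$\tfrac12\mathbb E\big[\Psi(\epsilon\max_ug(w,u))-\Psi(\epsilon\min_ug(w,u))\big]-C\epsilon^2\ge c_0\epsilon.$$
The last step holds for small $\epsilon_0$, because $g(x,\cdot)$ is nonconstant on an open set of states. Decrease $\epsilon_0$ further so that $C\epsilon_0<c_0/2$.

**(b)** Split $[0,1]^d$ into cubes $Q_{ik}$ of side $\eta$, where $i$ indexes state cells and $k$ indexes input cells. For each $i$, choose $k_i$ uniformly and independently. Inside $Q_{ik_i}$, place a smooth nonnegative bump of height $\epsilon=\epsilon_0\eta^\nu$ that is constant on the middle half of the cube. For small $\epsilon_0$, the sum lies in the unit ball of $C^\nu$.

Given the history through $z_{t-1}$, the density of $x_t$ on the unit cube lies between two positive constants. The informed controller therefore gains at least $c_0\epsilon$.

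Fix $i$ and condition on all other bumps. Let $\mathbb P_k$ be the law when $k_i=k$, and let $\mathbb P_0$ be the law with this bump removed from the current period. Let $q_k$ be the probability that the learner chooses input cell $k$, given the history through $z_{t-1}$ and an $x_t$ uniform in state cell $i$. Then
$$\sum_kq_k\le1,\qquad\mathbb P_k(z_t\in Q_{ik})\le C\eta^{d_x}\mathbb E_kq_k.$$

By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)$ averaged over $k$ is at most $C\epsilon^2m\eta^d$. Apply Pinsker's inequality and sum over $i$. The learner's expected gain is at most
$$C\epsilon\big(\eta^{d_u}+\epsilon\sqrt{m\eta^d}\big).$$
Taking $1/\eta=\lceil C'm^{1/(2\nu+d)}\rceil$ with $C'$ large makes this less than $c_0\epsilon/2$. Also $\epsilon\asymp m^{-a}$.

**(c)** Start $j$ bursts at time $2$, spaced $T_0=\lceil2l/\mu\rceil$ apart. During each burst, draw $l$ fresh uniform signs. Keep the sign fixed between bursts.

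The variation is at most $2jl$. An interval meeting $i$ bursts has variation at most $2li$ and length at least $(i-2)T_0$. Hence $b\le4l$.

In the variable $\theta_tu_t$, this is a time-invariant linear-quadratic problem. Let $X_{N+1}=0$ and $X_t=1+4X_{t+1}/(1+X_{t+1})$. Completing the square gives
$$R_N=\sum_{t\le N}(1+X_{t+1})\,\mathbb E(\theta_tu_t+k_tx_t)^2,\qquad k_t=\frac{2X_{t+1}}{1+X_{t+1}}.$$
For $t<N$ we have $k_t\ge1$. A fresh sign is independent of $(x_t,u_t)$. So each burst step contributes at least $\mathbb Ex_t^2$, and satisfies $\mathbb Ex_{t+1}^2\ge4\mathbb Ex_t^2$. Each burst starts with $\mathbb Ex_t^2\ge\sigma^2$, so its last step contributes at least $4^{l-1}\sigma^2$.

**(d)** Draw all $\theta_t=\pm\epsilon$ independently, with $\epsilon=P/(2N)\le1$. For $s\ge1$, symmetry and convexity give
$$\mathbb E|x_{t+1}|^s\ge\epsilon^s\,\mathbb E|x_t|^{qs},\qquad\mathbb E|x_2|^s\ge\mathbb E|w_1|^s\ge(c_0\sqrt s)^s.$$
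Iterating with $n=N-2$ yields
$$\mathbb Ex_N^2\ge\big(c_0\,\epsilon^{1/(q-1)}q^{n/2}\big)^{2q^n}.$$
The informed controller $u_t=-\theta_t|x_t|^q$ has cost $O(N)$. The difference exceeds $\exp(q^N)$ for large $N$. ∎
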